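\documentclass[a4paper,12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\KL}{\operatorname{D_{KL}}}
\newcommand{\Jf}{\operatorname{D_{J}}}
\newcommand{\NI}{\operatorname{NI}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title[Rigidity of the Best Response flow]{Rigidity of the Best Response flow for entropic mean-field min-max problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

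\begin{abstract}
In the Mean-Field Best Response flow, each player performs Fisher-Rao descent on the reverse Kullback-Leibler (KL) divergence to their current best response. We determine which smooth $\varphi$-divergences with $\varphi''>0$ can take its place. Convergence in all entropy-regularized convex-concave games with bounded flat derivatives, from all warm starts, holds if and only if both players use a multiple of reverse KL or both use a multiple of forward KL. Every other pair has a periodic orbit in a bilinear game. If one of the divergences is not a linear combination of the two KL divergences, there is also a convex-concave game with an attracting limit cycle.
\end{abstract}

\maketitle

\section{Introduction}
Min-max problems over probability measures are a standard model for adversarial training \cite{HLC,DJMRB}. After entropic regularization, two continuous-time methods are known to converge exponentially for every convex-concave payoff with bounded flat derivatives. They are the \textit{Mean-Field Best Response} (MF-BR) flow of Lascu, Majka and Szpruch \cite{LMS} and, from a warm start, their \textit{Fisher-Rao} (FR) flow \cite{LMSFR}.

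The two methods follow one recipe. Each player computes a best response and then decreases a divergence from it, by gradient descent in the Fisher-Rao geometry. When the target is fixed, essentially any $\varphi$-divergence gives exponential convergence \cite{CCHHW}. One may therefore expect the theorem of \cite{LMS} to extend to a large class of divergences, among which a better algorithm could be sought. In this work we show that, among smooth divergences with $\varphi''>0$, the two known cases are the only ones.

\subsection{Notation and setup}
Fix $\sigma>0$. A \textit{game} consists of Borel sets $\mathcal X,\mathcal Y\subseteq\R^d$, positive probability densities $\pi,\rho$ on them, and a payoff $F:\mathcal P(\mathcal X)\times\mathcal P(\mathcal Y)\to\R$. We identify measures with their densities and consider
\[
\min_\nu\max_\mu V^\sigma(\nu,\mu),\qquad V^\sigma(\nu,\mu)\coloneqq F(\nu,\mu)+\frac{\sigma^2}{2}\big(\KL(\nu|\pi)-\KL(\mu|\rho)\big).
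\]
A saddle point $(\nu^*,\mu^*)$ is called a \textit{mixed Nash equilibrium} (MNE). The Nikaid\^o-Isoda error is $\NI(\nu,\mu)\coloneqq\max V^\sigma(\nu,\cdot)-\min V^\sigma(\cdot,\mu)$, and $\Jf(m,m')\coloneqq\KL(m|m')+\KL(m'|m)$ is the Jeffreys divergence. With flat derivatives as in \cite[Appendix B]{LMS}, the best responses are the probability densities
\[
\Psi\propto e^{w_1}\pi,\quad\Phi\propto e^{w_2}\rho,\qquad
w_1\coloneqq-\frac2{\sigma^2}\frac{\delta F}{\delta\nu}(\nu,\mu,\cdot),\quad
w_2\coloneqq\frac2{\sigma^2}\frac{\delta F}{\delta\mu}(\nu,\mu,\cdot).
\]
A pair $(\nu_0,\mu_0)$ is a \textit{warm start} if $\log(\nu_0/\pi)$ and $\log(\mu_0/\rho)$ are bounded. Warm starts carry the supremum distance between these logarithms.

A game is \textit{bilinear} if $F(\nu,\mu)=\iint f\,\dd\nu\,\dd\mu$ with $f$ bounded and continuous. It is \textit{finite} if $\mathcal X$ and $\mathcal Y$ are finite unions of disjoint compact intervals, called \textit{actions}, and $F$ is a smooth function of the vectors $p,q$ of their masses. A \textit{matrix game} is a finite bilinear game.

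\subsection{Best response dynamics driven by a divergence}
For convex $\varphi$ with $\varphi(1)=0$, let $\operatorname{D}_\varphi(m|m')\coloneqq\int\varphi(m/m')\,\dd m'$. The Fisher-Rao gradient flow of $\operatorname{D}_\varphi(\cdot|m')$ is $\partial_tm=-m\big(\varphi'(m/m')-\int\varphi'(m/m')\,\dd m\big)$, see \cite[(2.3)]{CCHHW}. Let player $j$ use $\varphi_j$, with the current best response as target. Setting $g_j(u)\coloneqq\varphi_j'(1)-\varphi_j'(e^{-u})$, we obtain
\begin{equation}\label{eq:flow}
\begin{cases}
\partial_t\nu_t=\nu_t\big(g_1(u_1)-\int g_1(u_1)\,\dd\nu_t\big),&u_1=\log(\Psi(\nu_t,\mu_t)/\nu_t),\\
\partial_t\mu_t=\mu_t\big(g_2(u_2)-\int g_2(u_2)\,\dd\mu_t\big),&u_2=\log(\Phi(\nu_t,\mu_t)/\mu_t).
\end{cases}
\end{equation}
Learning rates are absorbed in $\varphi_j$. Up to positive factors, the main examples are:
\begin{center}
\begin{tabular}{ll}
Divergence&$g(u)$\\\hline
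reverse KL, $\KL(\Psi|\nu)$&$e^u-1$ (the MF-BR flow $\partial_t\nu=\Psi-\nu$)\\
forward KL, $\KL(\nu|\Psi)$&$u$ (the FR flow)\\
Jeffreys&$u+e^u-1$\\
squared Hellinger&$e^{u/2}-1$\\
$\chi^2$ and reverse $\chi^2$&$1-e^{-u}$ and $e^{2u}-1$\\
Jensen-Shannon&$\log((1+e^u)/2)$
\end{tabular}
\end{center}
We call $g$ a \textit{KL mixture} if $g(u)=au+b(e^u-1)$ for constants $a,b$. Only the first three rows are KL mixtures. All these flows have the same rest point. Their linearization there is that of MF-BR with learning rates $g_j'(0)$, so linear analysis cannot separate them.

In a finite game, solutions with $\nu_t/\pi$ and $\mu_t/\rho$ constant on each action are the solutions of an ordinary differential equation for $(p,q)$. We use this identification throughout.

\subsubsection{Sketch of the proof}
We attach to each player an energy $\cE_j$, which for MF-BR is the corresponding term of the Lyapunov function of \cite{LMS}. In a bilinear game,
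\[
\frac{\dd}{\dd t}(\cE_1+\cE_2)=\sum_{j=1}^2\Big(\bar r_j\frac{\dd\bar u_j}{\dd t}+\cC_j\Big).
\]
Here bars denote means under the player's strategy, $r_j$ measures how far $g_j$ is from a KL mixture, and $\cC_j$ is a covariance. For MF-BR, $r_j=0$ and $\cC_j$ is a negative multiple of the Jeffreys divergence.

If $r_j\not\equiv0$, one oscillation produces the energy $\oint\bar r_j\,\dd\bar u_j$ regardless of its speed, whereas the loss through $\cC_j$ is proportional to its duration. We build a matrix game with a fast resonant oscillation, add actions of very small mass to make the production positive, and choose the speed so that gain and loss balance. For KL mixtures there is no such production. In that case $\cC_1+\cC_2$ changes sign along a family of travelling waves with two harmonics, unless the flow is MF-BR or FR.

\subsection{Our contribution}
For smooth $\varphi_1,\varphi_2$ with positive second derivatives, we classify the flows \eqref{eq:flow} that converge from every warm start under the assumptions of \cite{LMS}. They are MF-BR and FR, with arbitrary learning rates, and all others have periodic orbits in bilinear games (Theorem \ref{thm:main}). In particular, global convergence of MF-BR is lost after adding an arbitrarily small positive multiple of the FR vector field, and also when just one player switches to FR.

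Unless both $g_j$ are KL mixtures, convergence fails on an open set of initial conditions for a suitable non-linear convex-concave payoff (Theorem \ref{thm:stable}). Finally, within this family, the initialization-free bound of \cite[Corollary 2.5]{LMS} characterizes MF-BR, even if the exponential is replaced by any function tending to zero (Corollary \ref{cor:rate}).

\subsection{Related works}
\subsubsection{Best response and evolutionary dynamics}
In finite games MF-BR is the logit dynamics, whose convergence in zero-sum matrix games is proved in \cite{HH}. Non-convex-non-concave payoffs with large $\sigma$ are treated in \cite{LM}.

The closest negative result known to us is due to Hofbauer and Sandholm \cite{HS}. They identify integrability of the revision protocol as a key to convergence in stable games, and design a non-integrable protocol that cycles in Rock-Paper-Scissors. The term $\bar r\,\dd\bar u$ is an obstruction of the kind they describe. Here, however, the dynamics is prescribed and the game has to be found. Moreover, integrability does not decide the question, since this term vanishes for all KL mixtures.

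Studying one player through an energy balance, with the payoff as an input, is the passivity approach of \cite{FS,PSM}. For unregularized games, \cite{CCMNS} shows that certain hybrids involving best response remain passive.

\subsubsection{Fisher-Rao and Wasserstein gradient flows}
Carrillo et al.\ \cite{CCHHW} prove functional inequalities for Fisher-Rao flows of general $\varphi$-divergences with a fixed target. Given well-posedness, these yield exponential rates independent of the target. In \cite{CHHRS}, forward KL is singled out by a different property, namely that its flow does not involve the normalizing constant.

In games, replicator dynamics is recurrent in unregularized zero-sum matrix games with an interior equilibrium \cite{MPP}, but regularization removes this behaviour \cite{LMSFR}. Mourrat and Pillaud-Vivien \cite{MP} recently found oscillating solutions of the regularized Wasserstein descent-ascent flow, which is not of the form \eqref{eq:flow}. We are not aware of earlier counterexamples for \eqref{eq:flow}.

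\section{Main results}
Our first assumption collects Assumptions 1--3 of \cite{LMS}. Every bilinear game satisfies it.

\begin{assumption}[Payoff]\label{as:F}
The function $F$ is convex in $\nu$ and concave in $\mu$, and has bounded flat derivatives of first and second order.
\end{assumption}

\begin{assumption}[Divergences]\label{as:phi}
For $j=1,2$, we have $\varphi_j\in C^\infty(0,\infty)$, $\varphi_j(1)=0$ and $\varphi_j''>0$. Thus $g_j\in C^\infty(\R)$, $g_j(0)=0$ and $g_j'>0$.
\end{assumption}

\begin{proposition}[Existence of the flow]\label{prop:exist}
Let Assumptions \ref{as:F} and \ref{as:phi} hold. For each warm start, \eqref{eq:flow} has a unique solution $(\nu_t,\mu_t)_{t\ge0}$ in the space of warm starts. The functions $\log(\nu_t/\pi)$ and $\log(\mu_t/\rho)$ are bounded uniformly in $t$ and over bounded sets of warm starts.
\end{proposition}

\begin{theorem}[Classification of convergent flows]\label{thm:main}
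Let $\sigma>0$ and let Assumption \ref{as:phi} hold. The following are equivalent.
\begin{enumerate}
\item[(i)] In every game satisfying Assumption \ref{as:F}, the flow \eqref{eq:flow} converges in total variation to the MNE from every warm start.
\item[(ii)] There is no bilinear game in which \eqref{eq:flow} has a non-constant periodic solution with a warm start.
\item[(iii)] There are $\alpha_1,\alpha_2>0$ such that either $g_j(u)=\alpha_j(e^u-1)$ for both $j$, or $g_j(u)=\alpha_ju$ for both $j$.
\end{enumerate}
If some $g_j$ is not a KL mixture, then {\rm(ii)} fails in a matrix game. If both are KL mixtures and {\rm(iii)} fails, then {\rm(ii)} fails with uniform reference measures on $[0,2\pi]$ and $f(x,y)=K(x-y)$, for a trigonometric polynomial $K$ of degree two.
\end{theorem}

\begin{theorem}[Attracting limit cycles]\label{thm:stable}
Let $\sigma>0$, let Assumption \ref{as:phi} hold, and suppose that some $g_j$ is not a KL mixture. Then there is a finite game satisfying Assumption \ref{as:F} in which \eqref{eq:flow} has a non-constant periodic orbit that attracts an open neighbourhood of itself in the space of warm starts.
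\end{theorem}

\begin{corollary}[Characterization of MF-BR]\label{cor:rate}
Let $\sigma>0$ and let Assumption \ref{as:phi} hold. Suppose that for every bilinear game there is a function $c$, with $c(t)\to0$ as $t\to\infty$, such that
\[
\NI(\nu_t,\mu_t)\le c(t)\NI(\nu_0,\mu_0)\quad\text{for all warm starts and all }t\ge0.
\]
Then $g_j(u)=\alpha_j(e^u-1)$ for both $j$. Conversely, in that case the bound holds with $c(t)=(\alpha_{\max}/\alpha_{\min})e^{-\alpha_{\min}t}$.
\end{corollary}

\begin{remark}
The games depend on $\varphi_1,\varphi_2$ and $\sigma$. The payoff in Theorem \ref{thm:stable} is non-linear, and we make no stability claim for the orbits in Theorem \ref{thm:main}. For $\alpha_1=\alpha_2$, the implication (iii)$\Rightarrow$(i) is due to \cite{LMS,LMSFR}. The new content of Theorem \ref{thm:main} is (ii)$\Rightarrow$(iii).
\end{remark}

\section{Proof of Theorem \ref{thm:main}, Theorem \ref{thm:stable} and Corollary \ref{cor:rate}}
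The flow depends on $F$ and $\sigma$ only through $F/\sigma^2$, so we take $\sigma^2=2$. We may also exchange the players, by passing to $-F(\mu,\nu)$. We first state four lemmas, whose proofs are in Appendix \ref{app}.

Consider a single player, who is driven by a prescribed input $w_t$:
\begin{equation}\label{eq:driven}
\partial_t\nu=\nu\,(g(u)-\bar g),\qquad u=w-\log\frac\nu\pi-\log\int e^w\,\dd\pi.
\end{equation}
Here $\bar h\coloneqq\int h(u)\,\dd\nu$ for any function $h$, and $\bar u\coloneqq\int u\,\dd\nu$. Put $\gamma=g'(0)$, $b=g''(0)$, $a=\gamma-b$, and
\[
G(u)\coloneqq\int_0^ug,\qquad r(u)\coloneqq g(u)-au-b(e^u-1),\qquad\varsigma\coloneqq\frac{g^2}{g'}-2G.
\]
Then $r=O(u^3)$ at $0$, and $r\equiv0$ exactly when $g$ is a KL mixture. Since $\varsigma'=-g^2g''/(g')^2$, we also have $\varsigma=O(u^3)$, and $\varsigma\equiv0$ only if $g$ is linear.

\begin{lemma}[Energy balance]\label{lem:energy}
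Let \eqref{eq:driven} hold. Suppose that $w$ and $\log(\nu/\pi)$ are $C^1$ in $t$, and that they and their time derivatives are bounded on bounded time intervals. Set
\[
\cE\coloneqq\bar G-\tfrac a2\bar u^2,\qquad\cC\coloneqq\Cov_\nu\big(g(u),\,G(u)-\bar gu-g(u)\big).
\]
Then
\[
\frac{\dd\cE}{\dd t}=\int\partial_tw\,\partial_t\nu\,\dd x+\bar r\,\frac{\dd\bar u}{\dd t}+\cC.
\]
\end{lemma}

For functions of $s\in\T\coloneqq\R/2\pi\mathbb Z$, we write $\av\cdot$ for the average, $C_0^1$ for the $C^1$ functions of mean zero, and $\partial^{-1}$ for the antiderivative of mean zero. We call $U$ \textit{balanced} if $\av{g(U)}=0$. Each continuous function becomes balanced after adding a unique constant, which depends smoothly on the function. For a real trigonometric polynomial $U$ of degree at most $N$, with $k$-th harmonic $U_k$, define
\[
T_k(U)\coloneqq\av{g(U)U_k'},\qquad\mathcal A(U)\coloneqq\av{r(U)\sin2s},\qquad
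\mathcal B(U)\coloneqq\Big\langle\frac{\varsigma(U)\sin2s}{(N+\cos^2s)^2}\Big\rangle.
\]
Since $\av{g(U)U'}=0$, the vector $T=(T_1,\dots,T_N)$ lies in $H_N\coloneqq\{z\in\R^N:\sum_kz_k=0\}$. In the construction, $T$ moves energy between frequencies, $\mathcal A$ produces energy, and $\mathcal B$ controls stability.

\begin{lemma}[Choice of light actions]\label{lem:light}
Suppose that $r\not\equiv0$. There exist $N$, balanced trigonometric polynomials $U^1,\dots,U^n$ of degree at most $N$, and $m_1^0,\dots,m_n^0>0$, such that the vectors $T(U^i)$ span $H_N$ and
\[
\sum_im_i^0T(U^i)=0,\qquad\sum_im_i^0\mathcal A(U^i)=\sum_im_i^0\mathcal B(U^i)=1.
\]
\end{lemma}

Next, fix $\iota\in\{0,1\}$, $n\ge0$ and $\phi_1,\dots,\phi_n\in\R^{2N}$. We give the player \textit{light} actions $i=1,\dots,n$ and \textit{heavy} actions $k+,k-$ for $k=1,\dots,2N$. The index $l$ runs over all actions. Given parameters $\eps$, $\lambda$ and $m=(m_i)$, let
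\[
\pi_i=\eps^3m_i,\qquad\pi_{k\pm}=\frac{1-\eps^3\sum_im_i}{4N},\qquad
\phi_{k\pm}=\pm\eps\sqrt{2N/\gamma}\,e_k,\qquad\delta=\lambda\eps^3,
\]
where $(e_k)$ is the standard basis. For $\theta\in C_0^1(\T;\R^{2N})$, let $U_\theta^i$ be the balanced function that differs from $\phi_i\cdot\theta$ by a constant. Below, $O(\eps^k)$ stands for $\eps^k$ times a smooth function of the parameters with values in $C(\T)$.

\begin{lemma}[Periodic response]\label{lem:response}
Fix $\theta^0\in C_0^1(\T;\R^{2N})$, $m^0\in(0,\infty)^n$ and $\lambda^0>0$. There are $x_l\in C_0^1(\T)$ and $\beta_l\in\R$, depending smoothly on $(\eps,\theta,m,\lambda)$ near $(0,\theta^0,m^0,\lambda^0)$, with the following properties. For $\eps>0$ and $s=t/\delta$, the vector $p_l=\pi_l(1+\delta x_l(s))$ is a positive probability vector solving \eqref{eq:driven} with input
\begin{equation}\label{eq:input}
w_l=\beta_l+\phi_l\cdot\theta(s)-\iota\delta x_l(s).
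\end{equation}
The output $P[\theta]\coloneqq\eps^{-2}\sum_l\pi_l\phi_lx_l$ extends smoothly to $\eps=0$. With primes denoting derivatives in $s$,
\begin{align}
P'&=\theta+\eps\sum_im_i\phi_ig(U_\theta^i)+O(\eps^2),\qquad\cE=\tfrac12\eps^2|\theta|^2+O(\eps^3),\label{eq:P}\\
\cE'&=\eps^2\theta'\cdot P'-\eps^5\Big(\frac{\theta\cdot\theta'}\gamma\sum_im_ir(U_\theta^i)+(1+\iota)\lambda\gamma|\theta|^2\Big)+O(\eps^6).\label{eq:E}
\end{align}
Moreover $u=O(1)$, and for smooth $h$,
\begin{equation}\label{eq:means}
\bar h=O(\eps^2)\ \text{ if }h(0)=0,\qquad
\bar h=\eps^3\sum_im_ih(U_\theta^i)+O(\eps^4)\ \text{ if }h(u)=O(u^3).
\end{equation}
\end{lemma}

The last lemma concerns a periodic solution $(p(t),q(t))$ in a finite game. Let $\mathsf R_j(t)$ be the derivative of the right-hand side of \eqref{eq:driven} for player $j$ with respect to $w$. It annihilates constants, and we regard it as an operator on vectors with zero sum. When these operators are invertible, put
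\[
M_1\coloneqq\dot p\cdot\mathsf R_1^{-1}\dot p,\qquad M_2\coloneqq\dot q\cdot\mathsf R_2^{-1}\dot q,\qquad W\coloneqq-\dot p\cdot F_{pq}\,\dot q.
\]

\begin{lemma}[Stabilization]\label{lem:stab}
Let $F$ be smooth, strongly convex in $p$ and strongly concave in $q$. Suppose that $p$ and $q$ each embed the time circle into the open simplex, that $v\cdot\mathsf R_j(t)v>0$ for all $j,t$ and all non-constant $v$, and that
\[
\oint W\,(M_1^{-1}-M_2^{-1})\,\dd t>0.
\]
Then there is a smooth convex-concave $\hat F$ for which $(p,q)$ is an exponentially orbitally stable periodic solution.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (i) implies (ii). Step 1 shows that (iii) implies (i). Steps 2 and 3 construct a periodic solution whenever (iii) fails.

\smallskip
\emph{Step 1: Convergence of MF-BR and FR.} We follow \cite{LMS,LMSFR}, inserting weights for the learning rates. For any two pairs of strategies, convexity-concavity gives
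\begin{equation}\label{eq:mono}
\int(w_1-\tilde w_1)\,\dd(\nu-\tilde\nu)+\int(w_2-\tilde w_2)\,\dd(\mu-\tilde\mu)\le0.
\end{equation}
Hence $\int\partial_tw_1\partial_t\nu+\int\partial_tw_2\partial_t\mu\le0$ along the flow.

Let $g_j=\alpha_j(e^u-1)$. Then $r_1=0$, $\cE_1=\alpha_1\KL(\nu|\Psi)$ and $\cC_1=-\alpha_1^2\Jf(\nu,\Psi)\le-\alpha_1\cE_1$, and likewise for the second player. Lemma \ref{lem:energy} yields
\begin{equation}\label{eq:BRrate}
(\cE_1+\cE_2)(t)\le e^{-\alpha_{\min}t}(\cE_1+\cE_2)(0).
\end{equation}
By Pinsker's inequality the trajectory has finite length in total variation, and its limit is a fixed point of $(\Psi,\Phi)$. This fixed point is the unique MNE \cite[Appendix A]{LMS}.

Now let $g_j=\alpha_ju$, and set $\mathcal L=\alpha_1^{-1}\KL(\nu^*|\nu_t)+\alpha_2^{-1}\KL(\mu^*|\mu_t)$. Since $u_1=u_2=0$ at the MNE, \eqref{eq:mono} gives
\[
\dot{\mathcal L}=\int u_1\,\dd(\nu_t-\nu^*)+\int u_2\,\dd(\mu_t-\mu^*)\le-\Jf(\nu_t,\nu^*)-\Jf(\mu_t,\mu^*)\le-\alpha_{\min}\mathcal L.
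\]
Pinsker's inequality again gives (i).

\smallskip
\emph{Step 2: A periodic orbit when some $g_j$ is not a KL mixture.} We may assume that $r_1\not\equiv0$. Only $\iota=0$ is needed here, but we also allow $\iota=1$ for later use. Apply Lemma \ref{lem:light} to $g_1$, and set
\begin{gather*}
\Theta(s)=(\sqrt2\cos s,\sin s,\cos2s,\sin2s,\dots,\cos Ns,\sin Ns),\\
\Omega=\operatorname{diag}(1,1,2,2,\dots,N,N),\qquad
\lambda^0=\big((1+\iota)\gamma_1(\gamma_1+\gamma_2)(2N+1)\big)^{-1}.
\end{gather*}
Then $|\Theta|^2=N+\cos^2s$ and $\Theta\cdot\Theta'=-\frac12\sin2s$. Define $\phi_i$ by $\phi_i\cdot\Theta=U^i-\av{U^i}$, so that $U_\Theta^i=U^i$.

We apply Lemma \ref{lem:response} to the first player near $\theta^0=\Theta$. We apply it to the second player with no light actions, with the same $\eps$ and $\lambda$, and with an input $\eta$ near $\Omega\partial^{-1}\Theta$. The objects of the second player are denoted by $\rho_l,q_l,\tilde\phi_l,\tilde\beta_l$ and $Q[\eta]$.

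Let $S$ be symmetric and block diagonal with $2\times2$ blocks, and let $L=\Omega+\eps S$. We feed the second player with $\eta=LP[\theta]$, and we want to solve
\[
Z\coloneqq\theta+LQ[\eta]=0.
\]
We use a Lyapunov-Schmidt reduction. By \eqref{eq:P}, the following expansion holds in $C_0^1$:
\[
Z=(I+\Omega^2\partial^{-2})\theta+\eps\,\partial^{-2}\Big(2\Omega S\theta+\Omega^2\sum_im_i\phi_ig_1(U_\theta^i)\Big)+O(\eps^2).
\]
The kernel $\mathcal K$ of $I+\Omega^2\partial^{-2}$ consists of the functions whose $k$-th block is a pure $k$-th harmonic for every $k$. It has dimension $4N$. Let $\Pi$ be the $L^2$-orthogonal projection onto $\mathcal K$. On $\ker\Pi$, the operator $I+\Omega^2\partial^{-2}$ is an injective compact perturbation of the identity, so it is invertible. The implicit function theorem therefore solves $(I-\Pi)Z=0$ and $\Pi\theta=\Theta$ by $\theta=\Theta+O(\eps)$ in $C_0^1$, smoothly in $(\eps,S,m,\lambda)$.

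For this $\theta$, the function $Z/\eps\in\mathcal K$ extends smoothly to $\eps=0$, where it equals
\[
Y(S,m)\coloneqq-2\Omega^{-1}S\Theta-\Pi\sum_im_i\phi_ig_1(U^i).
\]
Let $\Theta_{[k]}$ be $\Theta$ with all blocks except the $k$-th set to zero. The map $S\mapsto\Omega^{-1}S\Theta$ is injective, and its range is orthogonal to each $\Theta_{[k]}'$ because $S$ is symmetric. The range has dimension $3N$, so it is the whole orthogonal complement of $\Theta_{[1]}',\dots,\Theta_{[N]}'$ in $\mathcal K$. Furthermore,
\[
\av{Y\cdot\Theta_{[k]}'}=-\sum_im_iT_k(U^i).
\]
By Lemma \ref{lem:light}, the linear map $Y$ is onto $\mathcal K\cap(\Theta')^\perp$, and $Y(S^0,m^0)=0$ for some $S^0$. Working near $(S^0,m^0)$, the implicit function theorem gives smooth functions $S=S^0+O(\eps)$ and $m=m^0+O(\eps)$ of $(\eps,\lambda)$ for which
\[
Z=\chi\,\Theta'\quad\text{with a scalar }\chi=\chi(\eps,\lambda).
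\]

The remaining equation $\chi=0$ is the energy balance. Since $L$ is symmetric, we have $Z'\cdot P'=\theta'\cdot P'+\eta'\cdot Q'$. Also $\av{|\Theta|^2}=\av{|\Omega\partial^{-1}\Theta|^2}=N+\frac12$. Adding \eqref{eq:E} for the two players, averaging over $\T$ and using $\sum_im_i^0\mathcal A(U^i)=1$, we obtain
\[
\chi\av{\Theta''\cdot P'}=\eps^3\Big((1+\iota)\lambda(\gamma_1+\gamma_2)\big(N+\tfrac12\big)-\frac1{2\gamma_1}+O(\eps)\Big).
\]
The bracket vanishes for some $\lambda=\lambda^0+O(\eps)$. Since $\av{\Theta''\cdot P'}=-\av{|\Theta'|^2}+O(\eps)\ne0$, this choice gives $Z=0$ for all small $\eps>0$.

It remains to write down the game. Define the affine maps
\[
\mathbf P(p)=\frac1{\eps^2\delta}\sum_l\phi_l(p_l-\pi_l),\qquad\mathbf Q(q)=\frac1{\eps^2\delta}\sum_l\tilde\phi_l(q_l-\rho_l),
\]
which equal $P$ and $Q$ along the two responses, and let
\begin{multline}\label{eq:game}
F(p,q)=\eps^2\delta\,\mathbf P(p)\cdot L\mathbf Q(q)-\beta\cdot p+\tilde\beta\cdot q\\
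+\frac\iota2\sum_l\frac{(p_l-\pi_l)^2}{\pi_l}-\frac\iota2\sum_l\frac{(q_l-\rho_l)^2}{\rho_l}.
\end{multline}
Because $\theta=-LQ$ and $\eta=LP$, the vectors $-\nabla_pF$ and $\nabla_qF$ are exactly the inputs \eqref{eq:input}. Hence $(p,q)$ solves \eqref{eq:flow} with period $2\pi\delta$. It is not constant, since $P'=\Theta+O(\eps)$. For $\iota=0$ the payoff is affine in each variable, so it defines a matrix game.

\smallskip
\emph{Step 3: A periodic orbit for KL mixtures.} Let $g_j=a_ju+b_j(e^u-1)$. The condition $g_j'>0$ forces $a_j,b_j\ge0$ and $a_j+b_j>0$. Failure of (iii) means that $a_1+a_2>0$ and $b_1+b_2>0$, and we may assume that $b_1>0$. Take uniform reference measures on $[0,2\pi]$.

We first consider one player and omit $j$. For $R\in(0,\infty)^2$ and $\vartheta\in\R$, let
\[
w^1=R_1\cos s,\qquad w^2=R_2\cos(2s+\vartheta),\qquad w=w^1+w^2,\qquad\psi=e^w/\av{e^w}.
\]
We look for $\xi\in C_0^1(\T)$ with
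\begin{equation}\label{eq:wave}
\xi'=(1+\delta\xi)(g(u)-\bar g),\qquad u=\log\frac\psi{1+\delta\xi},\qquad\bar g=\av{(1+\delta\xi)g(u)}.
\end{equation}
The right-hand side has mean zero. At $\delta=0$ it equals $aw+b(\psi-1)$ and does not depend on $\xi$. So for small $\delta$, locally uniformly in $(R,\vartheta)$, there is a solution depending smoothly on $(R,\vartheta,\delta)$. For $\delta>0$, the travelling wave $\nu_t(x)=(1+\delta\xi(x+t/\delta))\pi(x)$ solves \eqref{eq:driven} with input $w(x+t/\delta)$.

For $k=1,2$, put $A^k=\av{\xi'w^k}$ and $B^k=\av{\xi'(w^k)'}$, where $k$ is an index. Both $\cE$ and $\bar u$ are constant along the wave, so Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:Bsum}
B^1+B^2=-\delta\,\cC.
\end{equation}

Two such waves, one for each player, solve \eqref{eq:flow} for $f(x,y)=K(x-y)$ if $K$ has only the frequencies $\pm1,\pm2$ and the Fourier coefficients satisfy
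\[
\hat w_1(k)=-\delta\hat K(k)\hat\xi_2(k),\qquad\hat w_2(k)=\delta\overline{\hat K(k)}\hat\xi_1(k),\qquad k=1,2.
\]
Let $z_j^k=\hat\xi_j(k)\overline{\hat w_j(k)}=B_j^k/(2k^2)-\mathrm iA_j^k/(2k)$. A real $K$ with these properties exists as soon as $z_1^k=-\overline{z_2^k}\ne0$. It therefore suffices to find $A>0$ and waves with
\begin{equation}\label{eq:match}
A_1^k=A_2^k=A,\qquad B_1^k+B_2^k=0,\qquad k=1,2.
\end{equation}

We start at $\delta=0$. With $H(R,\vartheta)=\frac a4|R|^2+b\log\av{e^w}$, we have $A^k=R_k\partial_{R_k}H$ and $B^2=2\partial_\vartheta H$. In terms of modified Bessel functions,
\[
\av{e^w}=\sum_{\ell\in\mathbb Z}I_{2\ell}(R_1)I_\ell(R_2)\cos\ell\vartheta.
\]
All coefficients are positive. Hence at $\vartheta=0$ we have $B^2=0$, and also $\partial_\vartheta B^2<0$ if $b>0$.

At $\vartheta=0$, the function $\av{e^w}$ is a power series in $R$ with non-negative coefficients, containing the monomials $1$, $R_1^2$ and $R_2^2$. Thus $H(\cdot,0)$ has a positive definite Hessian in the variables $\log R_k$. It is also convex in $R\in\R^2$ and positive except at $R=0$, so it grows at least linearly. Consequently $H(R,0)-A\log(R_1R_2)$ has a unique minimizer $R(A)$, which is smooth in $A>0$ and satisfies $A^1=A^2=A$.

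We next compute $\cC$ at $(R,\vartheta,\delta)=(R(A),0,0)$. Here $u-\bar u=w$, and $G(u)-\bar gu-g(u)$ equals $\frac a2|w|^2-(a+b)w$ up to a constant. Therefore
\[
\cC=\frac a2\av{\xi'|w|^2}-2(a+b)A=\frac{3a^2}8R_1^2R_2+\frac{ab}2\av{(\psi-1)|w|^2}-2(a+b)A.
\]
If $a=0$, this is $-2bA$. If $a>0$, we use $A=\frac a2R_k^2+b\av{\psi w^k}$ and $0\le\av{\psi w^k}\le R_k$. As $A\to0$, these give $|R|=O(A^{1/2})$ and $\cC=-2(a+b)A+O(A^{3/2})$. As $A\to\infty$, they give $R_k\sim(2A/a)^{1/2}$. Since $\av{|\psi-1|}\le2$, the ratio $\cC/A^{3/2}$ then has a positive limit. As $a_1+a_2>0$, there are $0<A_-<A_+$ such that $\cC_1+\cC_2$ is negative at $A_-$ and positive at $A_+$.

Now let $\delta>0$ be small and $A\in[A_-,A_+]$. For the second player, keep $\vartheta=0$ and solve $A_2^1=A_2^2=A$ for $R$. For the first player, solve $A_1^1=A_1^2=A$ and $B_1^2=-B_2^2$ for $(R,\vartheta)$. At $\delta=0$ the Jacobian of the latter system is block triangular, and both Jacobians are invertible by the preceding discussion. The implicit function theorem and compactness give solutions that are continuous in $(A,\delta)$. By the intermediate value theorem, $\cC_1+\cC_2=0$ for some $A$. For this $A$, \eqref{eq:Bsum} gives $B_1^1+B_2^1=0$, which completes \eqref{eq:match}. The waves are not constant because $A>0$.
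\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Take the game \eqref{eq:game} with $\iota=1$, together with its periodic solution.

\smallskip
\emph{Step 1: Lemma \ref{lem:stab} applies for small $\eps$.} The payoff is strongly convex-concave. As $\eps\to0$, the first blocks of $P$ and $Q$ converge in $C^1$ to ellipses traversed once. Hence $p$ and $q$ are embeddings.

For either player, writing $E_p$ and $E_\Psi$ for means under the strategy and its best response,
\[
\mathsf Rv=p\,(z-E_pz),\qquad z=g'(u)(v-E_\Psi v).
\]
If $E_pv=0$, then \eqref{eq:means} and the Cauchy-Schwarz inequality give
\[
v\cdot\mathsf Rv=E_p[g'(u)v^2]-E_p[(e^u-1)v]\,E_p[(g'(u)-\gamma)v]\ge(c-C\eps^2)E_p[v^2],
\]
with $c,C>0$ independent of $\eps$. So $\mathsf R$ is positive.

The equation $\mathsf Rv=\dot p$ is solved by $v=(g(u)-\kappa)/g'(u)$, with $\kappa$ chosen so that $E_\Psi v=0$. By \eqref{eq:means}, each of $\kappa$, $\bar g$ and $E_p[g(u)/g'(u)]$ is $O(\eps^2)$. Also $\cE=\bar G+O(\eps^4)$. Hence
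\[
M=E_p[(g(u)-\bar g)v]=E_p[g(u)^2/g'(u)]+O(\eps^4)=2\cE+\bar\varsigma+O(\eps^4).
\]
With $\Sigma=\sum_im_i^0\varsigma_1(U^i)$, this reads
\[
M_1=2\cE_1+\eps^3\Sigma+O(\eps^4),\qquad M_2=2\cE_2+O(\eps^4).
\]
Both energies are bounded below by a positive multiple of $\eps^2$. From \eqref{eq:game} and \eqref{eq:E},
\[
\delta W=\eps^2\theta'\cdot P'=\cE_1'+O(\eps^5)=-\cE_2'+O(\eps^5).
\]
Since $\av{\cE_j'/\cE_j}=0$, it follows that
\begin{align*}
\delta\av{W(M_1^{-1}-M_2^{-1})}&=-\eps^3\Big\langle\frac{\cE_1'\,\Sigma}{4\cE_1^2}\Big\rangle+O(\eps^2)\\
&=\frac\eps2\sum_im_i^0\mathcal B(U^i)+O(\eps^2)=\frac\eps2+O(\eps^2)>0.
\end{align*}
We fix a small $\eps$ and replace $F$ by the payoff $\hat F$ from Lemma \ref{lem:stab}. It satisfies Assumption \ref{as:F}.

\smallskip
\emph{Step 2: General warm starts.} Let $o(t)$ be the largest oscillation of $\log(\nu_t/\pi)$ or $\log(\mu_t/\rho)$ within a single action. The inputs $w_j$ are constant on actions, and $g_j'(u_j)\ge c>0$ by Proposition \ref{prop:exist}. Subtracting the equations at two points of one action gives $o(t)\le e^{-ct}o(0)$. The masses of the actions solve the finite-dimensional system up to an error bounded by $Co(t)$.

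Choose a time $t_0$ over which that system at least halves every small distance to the cycle. By Gronwall's inequality, the distance $d_k$ of the masses from the cycle at time $kt_0$ satisfies $d_{k+1}\le\frac12d_k+C'o(0)e^{-ckt_0}$ as long as $d_k$ is small. Hence all warm starts close enough to the cycle converge to it.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Along a non-constant periodic solution, $\NI$ is positive and periodic. By Theorem \ref{thm:main}, only MF-BR and FR remain.

To exclude FR, take $F=0$ and $\mu_0=\rho$, and give the first player two actions of equal reference mass. Then $\log(p_1/p_2)$ decays exactly like $e^{-\alpha_1t}$. For each fixed $t$, both $\NI(\nu_t,\mu_t)$ and $\NI(\nu_0,\mu_0)$ tend to $\log2$ as $p_2(0)\to0$. Thus $c(t)\ge1$.

For the converse, combine \eqref{eq:BRrate} with the identity $\NI=\KL(\nu|\Psi)+\KL(\mu|\Phi)$, which holds in bilinear games with $\sigma^2=2$ by \cite[Lemma 3.4]{LMS}.
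\end{proof}

\begin{thebibliography}{99}
\bibitem{CCHHW} J.~A. Carrillo, Y.~Chen, D.~Z. Huang, J.~Huang, and D.~Wei. Fisher-Rao gradient flow: geodesic convexity and functional inequalities. arXiv:2407.15693, 2024.
\bibitem{CCMNS} J.~Cert\'orio, K.~Chang, N.~C. Martins, P.~Nuzzo, and Y.~Shoukry. Passivity tools for hybrid learning rules in large populations. arXiv:2407.02083, 2024.
\bibitem{CHHRS} Y.~Chen, D.~Z. Huang, J.~Huang, S.~Reich, and A.~M. Stuart. Sampling via gradient flows in the space of probability measures. arXiv:2310.03597, 2023.
\bibitem{DJMRB} C.~Domingo-Enrich, S.~Jelassi, A.~Mensch, G.~Rotskoff, and J.~Bruna. A mean-field analysis of two-player zero-sum games. In \emph{NeurIPS}, 2020.
\bibitem{FS} M.~J. Fox and J.~S. Shamma. Population games, stable games, and passivity. \emph{Games}, 4, 2013.
\bibitem{Hartman} P.~Hartman. \emph{Ordinary Differential Equations}. Wiley, 1964.
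\bibitem{HH} J.~Hofbauer and E.~Hopkins. Learning in perturbed asymmetric games. \emph{Games Econom. Behav.}, 52, 2005.
\bibitem{HS} J.~Hofbauer and W.~H. Sandholm. Stable games and their dynamics. \emph{J. Econom. Theory}, 144, 2009.
\bibitem{HLC} Y.-P. Hsieh, C.~Liu, and V.~Cevher. Finding mixed Nash equilibria of generative adversarial networks. In \emph{ICML}, 2019.
\bibitem{LM} R.-A. Lascu and M.~B. Majka. Non-convex entropic mean-field optimization via Best Response flow. arXiv:2505.22760, 2025.
\bibitem{LMS} R.-A. Lascu, M.~B. Majka, and \L.~Szpruch. Entropic mean-field min-max problems via Best Response flow. arXiv:2306.03033, 2023.
\bibitem{LMSFR} R.-A. Lascu, M.~B. Majka, and \L.~Szpruch. A Fisher-Rao gradient flow for entropic mean-field min-max games. arXiv:2405.15834, 2024.
\bibitem{MPP} P.~Mertikopoulos, C.~Papadimitriou, and G.~Piliouras. Cycles in adversarial regularized learning. In \emph{SODA}, 2018.
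\bibitem{MP} J.-C. Mourrat and L.~Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.
\bibitem{PSM} S.~Park, J.~S. Shamma, and N.~C. Martins. Passivity and evolutionary game dynamics. arXiv:1803.07744, 2018.
\end{thebibliography}

\appendix
\section{Technical results and proofs}\label{app}

\subsection{Auxiliary results}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
Dominated convergence justifies differentiating under the integrals. Up to a function of $t$ alone, $\partial_tu=\partial_tw-(g(u)-\bar g)$. Hence
\[
\int\partial_tu\,\partial_t\nu=\int\partial_tw\,\partial_t\nu-\Cov_\nu(g(u),g(u)).
\]
The left-hand side also equals
\[
\int(g(u)-\bar g)\,\partial_tu\,\dd\nu=\frac{\dd\bar G}{\dd t}-\bar g\frac{\dd\bar u}{\dd t}-\Cov_\nu\big(g(u),G(u)-\bar gu\big).
\]
Finally, $\int e^u\,\dd\nu=1$ gives $\bar g=a\bar u+\bar r$.
\end{proof}

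\begin{proof}[Proof of Lemma \ref{lem:light}]
\emph{Step 1: The vectors $T(U)$ span $H_N$ for all large $N$.} Let $V=R\cos s+\beta$ be balanced. As $R\to\infty$, we have $\max V\to\infty$. Otherwise, along a subsequence, $V$ would be bounded above and tend to $-\infty$ almost everywhere, contradicting $\av{g(V)}=0$. Similarly $\min V\to-\infty$. Since $g$ is not linear, we can fix $R$ such that the even function $h=g'(V)$ is not constant.

Write $h_k=\av{h\cos ks}$. Choose $\ell\ge1$ with $h_\ell\ne0$, and $K\ge1$ with $|h_{k_1}h_{k_2}|<|h_\ell|h_0$ for all $k_1,k_2\ge K$. Let $N\ge K+1+\ell(K+\ell)$. Suppose that $\sum_k\omega_kT_k(U)=0$ for all balanced $U$ of degree at most $N$. Subtracting a constant from $\omega$, we may assume that $\omega_1=0$, and we must show that $\omega=0$.

Let $\Lambda$ multiply the $k$-th harmonic by $\omega_k$. Take $j,k_1\ge1$ with $k_2\coloneqq k_1+\ell j\le N$, and put $v=\cos(k_1s+\vartheta_1)+\cos(k_2s+\vartheta_2)$. Let $U$ be $V(js)+\epsilon v$ plus its balancing constant. Since $\sum_kT_k=0$,
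\[
0=\av{g(U)(\Lambda-\omega_j)U'}=\epsilon\av{g(U)(\Lambda-\omega_j)v'}.
\]
Divide by $\epsilon$ and differentiate at $\epsilon=0$. With $\tilde h(s)=h(js)$, this gives
\[
\big\langle\tilde h\,\big(v-\av{\tilde hv}/h_0\big)(\Lambda-\omega_j)v'\big\rangle=0.
\]
The left-hand side is a trigonometric polynomial in $(\vartheta_1,\vartheta_2)$. Its coefficient of $\sin(\vartheta_2-\vartheta_1)$ is
\[
\tfrac12\big(k_1(\omega_{k_1}-\omega_j)-k_2(\omega_{k_2}-\omega_j)\big)\big(h_\ell-\tilde h_{k_1}\tilde h_{k_2}/h_0\big).
\]
The last factor is non-zero if $j=1$ and $k_1\ge K$. It is also non-zero if $j$ does not divide $k_1$, since then $\tilde h_{k_1}=0$. In both cases,
\[
k_2\omega_{k_2}-k_1\omega_{k_1}=\ell j\,\omega_j.
\]
The first case shows that $k\omega_k$ is $\ell$-periodic on $\{K,\dots,N\}$. For $2\le j\le K+\ell$, choose $k_1\in\{K,K+1\}$ not divisible by $j$. The second case and periodicity then give $\omega_j=0$. By periodicity again, $\omega=0$.

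\smallskip
\emph{Step 2: Two test functions.} Let $h$ now be any continuous function with $h(0)=0$ and $h(z)\ne0$ for some $z$, and let $k\ge1$. Consider the step function equal to $z$ on a short interval around a maximum point of $\sin ks$, to $-z$ on a short interval centred at $0$, and to $0$ elsewhere. As $g(z)g(-z)<0$, the two lengths can be chosen so that this function $U$ is balanced. It satisfies $\av{h(U)\sin ks}\ne0$.

The Fej\'er means of $U$ converge boundedly almost everywhere, and their balancing constants tend to zero. So some balanced trigonometric polynomial has the same property. Taking $(h,k)=(r,2)$ and $(h,k)=(\varsigma,4)$, we obtain balanced polynomials $U^r$ and $U^\varsigma$. Fix $N$ as in Step 1 and at least as large as their degrees.

\smallskip
\emph{Step 3: Conclusion.} Suppose that $\sum_k\omega_kT_k+c_1\mathcal A+c_2\mathcal B$ vanishes on all balanced polynomials of degree at most $N$. Evaluate it at $U(\cdot+\vartheta)$, as a function of $\vartheta$. The terms $T_k$ are constant, and $\mathcal A$ contains only the frequency $2$.

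The weight in $\mathcal B$ is the derivative of $(N+\cos^2s)^{-1}=C\sum_{k\in\mathbb Z}(-\varrho)^{|k|}e^{2\mathrm iks}$, where $C>0$ and $0<\varrho<1$. So its fourth Fourier coefficient is non-zero. For $U=U^\varsigma$, the frequency $4$ therefore gives $c_2=0$. Then $U=U^r$ gives $c_1=0$, and Step 1 shows that $\omega$ is constant.

Thus the vectors $(T,\mathcal A,\mathcal B)(U)$ span $H_N\times\R^2$. Replacing $U(s)$ by $U(-s)$ changes the sign of this vector. Choose polynomials that give a basis, together with their reflections. Every vector in $H_N\times\R^2$, and in particular $(0,1,1)$, is a combination of the resulting vectors with strictly positive coefficients.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:response}]
\emph{Step 1: Existence.} Define $w_l$ by \eqref{eq:input}, and put
\[
u_l=w_l-\log(1+\delta x_l)-\log\sum_{l'}\pi_{l'}e^{w_{l'}},\qquad\bar g=\frac{\sum_lp_lg(u_l)}{\sum_lp_l}.
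\]
Consider the equations
\begin{equation}\label{eq:aux}
x_l'-(1+\delta x_l)(g(u_l)-\bar g)-\gamma\sum_{l'}\pi_{l'}\beta_{l'}=0.
\end{equation}
The left-hand sides are smooth maps into $C(\T)$, for small $\eps$ of either sign. At $\eps=0$, a solution is given by $x_{k\pm}=\beta_{k\pm}=0$, $\beta_i=\av{U_\theta^i}$ and $x_i=\partial^{-1}g(U_\theta^i)$.

At this solution, the derivative in a direction $(\hat x,\hat\beta)$ has the components
\[
\hat x_{k\pm}'-\gamma\hat\beta_{k\pm},\qquad\hat x_i'-g'(U_\theta^i)(\hat\beta_i-\hat\beta_*)-\gamma\hat\beta_*,
\]
where $\hat\beta_*$ is the average of the $\hat\beta_{k\pm}$. This derivative is invertible: averaging over $\T$ determines first $\hat\beta_{k\pm}$ and then $\hat\beta_i$, and integration determines $\hat x$. The implicit function theorem gives a smooth solution of \eqref{eq:aux}.

Summing \eqref{eq:aux} with weights $\pi_l$ gives $(\sum_l\pi_lx_l)'=\gamma\sum_l\pi_l\beta_l$. The left-hand side has mean zero and the right-hand side is constant, so both vanish. Hence $\sum_lp_l=1$, and \eqref{eq:aux} is \eqref{eq:driven} in the time $s$.

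\smallskip
\emph{Step 2: Expansions.} The remainders in this step are in $C^1(\T)$, until the final differentiation of $\bar u$. Differentiate the heavy equations in $\eps$ at $0$. The contributions of $k+$ and $k-$ to the normalizing terms cancel, and $\theta$ has mean zero. Averaging therefore gives $\beta_{k\pm}=O(\eps^2)$, and so
\begin{equation}\label{eq:u}
u_{k\pm}=\pm\eps\sqrt{2N/\gamma}\,\theta_k+O(\eps^2),\qquad u_i=U_\theta^i+O(\eps),\qquad\bar g=O(\eps^2).
\end{equation}
In particular $u_{k+}^2-u_{k-}^2=O(\eps^3)$, which gives
\[
(x_{k+}-x_{k-})'=2\eps\sqrt{2N\gamma}\,\theta_k+\gamma(\beta_{k+}-\beta_{k-})+O(\eps^3).
\]
Averaging shows that the middle term is $O(\eps^3)$. Together with $x_i'=g(U_\theta^i)+O(\eps)$, this proves the expansion of $P'$.

If $h(0)=h'(0)=0$, then \eqref{eq:u} gives
\[
\bar h=\frac{h''(0)}{2\gamma}\eps^2|\theta|^2+O(\eps^3).
\]
The function $e^u-1$ has mean zero under $p$. Subtracting a multiple of it from $h$ proves the first part of \eqref{eq:means}. The second part holds because the cubic terms of $k+$ and $k-$ cancel up to $O(\eps^4)$. The same formula shows that, up to $O(\eps^3)$,
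\[
\bar u=-\frac{\eps^2}{2\gamma}|\theta|^2,\qquad\cE=\frac{\eps^2}2|\theta|^2,\qquad-\cC=\sum_l\pi_l(x_l')^2=\gamma\eps^2|\theta|^2.
\]
Finally, Lemma \ref{lem:energy} in the time $s$ reads
\[
\cE'=\eps^2\theta'\cdot P'-\iota\delta\sum_l\pi_l(x_l')^2+\bar r\,\bar u'+\delta\,\cC.
\]
Inserting the expansions yields \eqref{eq:E}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stab}]
\emph{Step 1: Adding transverse curvature.} Let $e$ be half the squared Euclidean distance to the curve $p(\cdot)$, within the affine hull of the simplex. It is smooth near the curve, and $|\nabla e|^2=2e$. On the curve, its Hessian is the orthogonal projection $\Pi_1(t)$ onto $\dot p(t)^\perp$. Hence $\nabla^2e\ge-C\sqrt e\,I$ nearby.

We use a logarithmic cutoff. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\kappa,\ell>0$ and small $e_0>0$, set
\[
h_1=\kappa\int_0^e\chi\big(\ell^{-1}\log(e_0/z)\big)\,\dd z.
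\]
This function is smooth. It equals $\kappa e$ near the curve and is constant where $e\ge e_0$. Moreover,
\[
\nabla^2h_1\ge-\kappa\big(C\sqrt{e_0}+2\|\chi'\|_\infty/\ell\big)I.
\]
Define $h_2$ from $q$ in the same way. For any $\kappa$, we can take $e_0$ so small and $\ell$ so large that $\hat F=F+h_1(p)-h_2(q)$ is convex-concave. The gradients of $F$ and $\hat F$ agree on the orbit, so the orbit is still a solution.

\smallskip
\emph{Step 2: The linearized equation.} Along the orbit, the linearization for $\hat F$ is
\[
\dot\zeta_j=(J(t)\zeta)_j-\kappa\mathsf R_jn_j,\qquad n_j\coloneqq\Pi_j\zeta_j,
\]
where $J$ is the Jacobian of the flow for $F$. Define
\[
y_1=\dot p\cdot\mathsf R_1^{-1}\zeta_1/M_1,\qquad y_2=\dot q\cdot\mathsf R_2^{-1}\zeta_2/M_2,\qquad\Delta=y_1-y_2.
\]
Then $\zeta=(y_1\dot p,y_2\dot q)+O(|n|)$. Here and below, $O(\cdot)$ is an ordinary bound, and constants do not depend on $\kappa$.

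Since $\dot p\cdot n_1=\dot q\cdot n_2=0$, the equations for $y_j$ do not contain $\kappa$. The off-diagonal blocks of $J$ are $-\mathsf R_1F_{pq}$ and $\mathsf R_2F_{qp}$. So $y_2$ enters $\dot y_1$ with coefficient $W/M_1$, and $y_1$ enters $\dot y_2$ with coefficient $-W/M_2$. The solution $\zeta=(\dot p,\dot q)$ has $y_1=y_2=1$ and $n=0$, which determines the diagonal coefficients. Consequently,
\[
\dot\Delta=-W(M_1^{-1}-M_2^{-1})\Delta+O(|n|),\qquad\dot n_j=-\kappa\Pi_j\mathsf R_jn_j+O(|\Delta|+|n|).
\]
Let $c_0>0$ be the time average of $W(M_1^{-1}-M_2^{-1})$. Multiplying $\Delta$ by a suitable positive periodic function, we obtain $\tilde\Delta$ with $\dd\tilde\Delta/\dd t=-c_0\tilde\Delta+O(|n|)$. By positivity of $\mathsf R_j$,
\[
\frac12\frac{\dd}{\dd t}\big(\tilde\Delta^2+|n|^2\big)\le-c_0\tilde\Delta^2+C|\tilde\Delta||n|-(c\kappa-C)|n|^2.
\]
For large $\kappa$ the right-hand side is negative definite. Hence every solution decays exponentially modulo $(\dot p,\dot q)$. This means that all Floquet multipliers, apart from the simple multiplier $1$, lie in the open unit disc, which implies exponential orbital stability \cite[Chapter IX]{Hartman}.
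\end{proof}

\subsection{Existence and uniqueness of the flow}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Write $\nu=e^y\pi/\int e^y\,\dd\pi$, and similarly for $\mu$. By Assumption \ref{as:F}, the functions $w_j$ are bounded by a constant $C$ and are Lipschitz in total variation. So $\partial_ty=g_1(u_1)-\int g_1(u_1)\,\dd\nu$, together with its counterpart for $\mu$, is a locally Lipschitz equation in the space of bounded measurable functions. It preserves $\int e^y\,\dd\pi=1$.

For any two points,
\[
\partial_t\big(y(x)-y(x')\big)=g_1(u_1(x))-g_1(u_1(x')),
\]
which is negative whenever $y(x)-y(x')>2C$. Hence the oscillation of $y_t$ never exceeds the larger of $2C$ and its initial value. By the normalization, the same bound holds for $\|y_t\|_\infty$. The second player is treated in the same way, so the solution is global.
\end{proof}

\end{document}
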